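\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\begin{document}

\begin{center}
{\bf\Large Random colourings and a short proof of the limit theorems
for canonical $U$- and $V$-statistics of mixing observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A short proof is given of the theorems of Borisov and Volodko on
the limit distributions of canonical $U$- and $V$-statistics of any order
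under $\varphi$- or $\alpha$-mixing. A $U$-statistic with a product kernel
is written as an average, over colourings of the sample, of products of
ordinary sums. The proof needs neither Rosenthal-type inequalities nor
inclusion--exclusion over diagonals. For orders above two, it also works
under a slower rate of $\alpha$-mixing.

{\bf Keywords}: canonical $U$- and $V$-statistics, mixing, orthogonal
series, random colouring, Hermite polynomials.
\end{abstract}

\section{Introduction. Preliminary results}

Borisov and Volodko~\cite{BV} found the weak limits of canonical $U$- and
$V$-statistics of a stationary mixing sequence, adapting the method of
orthogonal series that Rubin and Vitale~\cite{RV} had used for independent
observations. The purpose of this note is to prove their two theorems more
simply. We begin with the notation.

Let $X_1,X_2,\dots$ be a strictly stationary sequence in a measurable space
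$(\XX,\mathcal A)$, with marginal law $F$ such that $L_2(\XX,F)$ is
separable. Fix an orthonormal basis $\{e_l\}_{l\ge0}$ of this space with
$e_0\equiv1$. Thus $\E e_l(X_1)=0$ for $l\ge1$. We write
$\|\xi\|_q=(\E|\xi|^q)^{1/q}$ and $[n]=\{1,\dots,n\}$.

\begin{definition}
A kernel $f\in L_2(\XX^m,F^m)$ is {\it canonical\/} if its $F$-integral in
any one variable vanishes for almost all values of the others. The
corresponding statistics are
\[
V_n(f)=n^{-m/2}\sum f(X_{j_1},\dots,X_{j_m}),\qquad
U_n(f)=n^{-m/2}{\sum}^{\ne}f(X_{j_1},\dots,X_{j_m}).
\]
The first sum runs over all $(j_1,\dots,j_m)\in[n]^m$, and the second over
the tuples with pairwise distinct entries.
\end{definition}

For $\ii=(i_1,\dots,i_m)$, put
$e_\ii(t_1,\dots,t_m)=e_{i_1}(t_1)\cdots e_{i_m}(t_m)$ and
$f_\ii=\int fe_\ii\,dF^m$. If $f$ is canonical and some $i_r$ is zero, then
$f_\ii=0$, as one sees by integrating in $t_r$ first. From now on, therefore,
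all multi-indices have positive entries. As in~\cite{BV}, we assume that
\begin{equation}\label{abs}
\sum_\ii|f_\ii|<\infty .
\end{equation}
Since $\int|e_\ii|\,dF^m\le1$, the orthogonal series of $f$ then converges
absolutely almost everywhere. Its sum agrees with its $L_2$-limit, so
\begin{equation}\label{series}
f=\sum_\ii f_\ii e_\ii\qquad F^m\text{-almost everywhere}.
\end{equation}

The statistic $V_n(e_\ii)$ is a product of $m$ ordinary sums. The next
identity shows that, up to the factor $m^m$, the statistic $U_n(e_\ii)$ is an
average of such products. By a {\it colouring\/} we mean any of the $m^n$
maps $\chi\colon[n]\to[m]$.

\begin{proposition}\label{colour}
For any real numbers $a_r(j)$, $r\in[m]$, $j\in[n]$,
\[
{\sum}^{\ne}a_1(j_1)\cdots a_m(j_m)
=m^m\cdot\frac1{m^n}\sum_\chi\ \prod_{r=1}^m\ \sum_{j:\,\chi(j)=r}a_r(j).
\]
\end{proposition}

\begin{proof}
Expand the products on the right. The term $a_1(j_1)\cdots a_m(j_m)$ appears
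once for each colouring with $\chi(j_r)=r$ for all $r$. There are $m^{n-m}$
such colourings if the $j_r$ are pairwise distinct, and none otherwise.
\end{proof}

Averaging over random partitions is a familiar device of decoupling theory;
see~\cite{BT} for $m=2$ and \cite[Section~2]{CMS} for a multilinear variant.
In our setting the $m$ factors are dependent. This does no harm, because we
shall only apply H\"older's inequality to them.

\section{The main results for mixing observations}

Let $\MM_j^k$ be the $\sigma$-field generated by the $X_l$ with $j\le l\le k$.

\begin{definition}
The {\it mixing coefficients\/} at lag $d\ge1$ are
\[
\alpha(d)=\sup|\PP(A\cap B)-\PP(A)\PP(B)|,\qquad
\varphi(d)=\sup|\PP(B\mid A)-\PP(B)|.
\]
The suprema are over $k\ge1$, $A\in\MM_1^k$ with $\PP(A)>0$, and
$B\in\MM_{k+d}^\infty$.
\end{definition}

Put $p=\max\{m,2\}$. We require that
\begin{equation}\label{basis}
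b:=\sup_l\|e_l(X_1)\|_q<\infty,
\end{equation}
where the exponent $q$ and the mixing rate satisfy one of two conditions:
\begin{enumerate}
\item[(I)] $q=p$ and $\sum_{d\ge1}\varphi^{1/2}(d)<\infty$;
\item[(II)] $p<q<\infty$ and $\sum_{d\ge1}\alpha^{2/p-2/q}(d)<\infty$.
\end{enumerate}
For $U$-statistics we also need the following condition from~\cite{BV}, which
allows dependent observations to be substituted into~\eqref{series}.

\medskip
{\bf (AC)} {\sl Whenever $j_1,\dots,j_m$ are pairwise distinct, the law of
$(X_{j_1},\dots,X_{j_m})$ vanishes on all $F^m$-null sets.}
\medskip

The limits are expressed through a centered, possibly degenerate, Gaussian
sequence $\{\tau_l\}_{l\ge1}$ with
\begin{equation}\label{cov}
\E\tau_k\tau_l=\delta_{k,l}+\sum_{j=1}^\infty
\big[\E e_k(X_1)e_l(X_{j+1})+\E e_l(X_1)e_k(X_{j+1})\big].
\end{equation}
Its existence is shown in Section~3. The Hermite polynomials are given by
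\begin{equation}\label{herm}
\exp(xz-z^2/2)=\sum_{k\ge0}H_k(x)\frac{z^k}{k!},
\end{equation}
and $\nu_l(\ii)$ denotes the number of entries of $\ii$ equal to $l$.

\begin{theorem}\label{U}
Assume \eqref{basis} with {\rm(I)} or {\rm(II)}, and assume {\rm(AC)}. Then,
for every canonical kernel $f$ satisfying~\eqref{abs},
\[
U_n(f)\dto\sum_\ii f_\ii\prod_{l\ge1}H_{\nu_l(\ii)}(\tau_l).
\]
\end{theorem}

\begin{theorem}\label{V}
Let $\XX$ be a separable metric space with its Borel $\sigma$-field, let the
$e_l$ be continuous with $\sup_{l,t}|e_l(t)|<\infty$, and assume {\rm(I)}
or~{\rm(II)}. Then, for every canonical kernel $f$ that
satisfies~\eqref{abs} and is continuous in each argument separately,
\[
V_n(f)\dto\sum_\ii f_\ii\,\tau_{i_1}\cdots\tau_{i_m}.
\]
\end{theorem}

Both limit series converge absolutely, almost surely and in mean.

\begin{remark}
For $m\ge2$, these statements contain Theorems~1 and~2 of~\cite{BV}. Under
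$\varphi$-mixing the hypotheses are the same. Under $\alpha$-mixing,
\cite{BV} assumes \eqref{basis} with $q=m+\varepsilon$ and
\begin{equation}\label{old}
\sum_{d\ge1}d^{c-2}\alpha^{\varepsilon/(c+\varepsilon)}(d)<\infty
\end{equation}
for some $\varepsilon>0$ and some even $c\ge m$. This implies (II) with
$q=p+\varepsilon$. Indeed, put $u_d=\alpha^{\varepsilon/(p+\varepsilon)}(d)$.
Since $c\ge p$,
\[
\alpha^{2/p-2/q}(d)=(d^{p-2}u_d)^{2/p}(d^{-2})^{1-2/p}
\le d^{c-2}\alpha^{\varepsilon/(c+\varepsilon)}(d)+d^{-2}.
\]
For $m>2$, condition (II) admits slower rates. If, for instance,
$m=\varepsilon=4$ and $\alpha(d)\asymp d^{-a}$, then \eqref{old} needs $a>6$,
whereas (II) needs $a>4$.
\end{remark}

\begin{remark}
For $m=1$, Theorem~2 of~\cite{BV} and the $\varphi$-mixing part of its
Theorem~1 are again covered as stated. In the $\alpha$-mixing part of that
Theorem~1, the moment of order $1+\varepsilon$ must be read as the moment of
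order $2+\varepsilon$, which the proof in~\cite{BV} uses as well. The literal
reading is false. Herrndorf~\cite{He} constructed stationary orthonormal
sequences, with arbitrarily fast $\alpha$-mixing, whose normalized sums do not
converge to the standard normal law; take $\varepsilon=1$ and
$f(t)=e_1(t)=t$.
\end{remark}

\begin{remark}
We keep the outer scheme of \cite{RV,BV}: expand the kernel, pass to the limit
in finitely many terms, and bound the rest in mean. The difference lies in how
the last two tasks are done. In~\cite{BV}, the statistic $U_n(e_\ii)$ is
decomposed by adding and subtracting diagonal sums, and its limit is
identified by the combinatorial argument of~\cite{RV}. The terms of the
decomposition are then estimated by cases, with the help of two quoted
Rosenthal-type inequalities, one for each kind of mixing. A further estimate
handles the Gaussian polynomials.

Here Proposition~\ref{colour} reduces all these estimates to a single bound
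for linear sums (Lemma~\ref{mom}). That bound is proved directly, for both
kinds of mixing at once. The limit is identified by taking a logarithm
(Lemma~\ref{fin}). The only quoted facts about dependent variables are the
textbook covariance inequalities, the one-dimensional central limit theorem,
and the ergodic theorem. The proof in~\cite{BV} needs tools of these three
kinds too.
\end{remark}

\begin{remark}
The ideas behind both lemmas have earlier sources. Bounds like that of
Lemma~\ref{mom} are well known; see, for example, Yokoyama~\cite{Yo}. Our
proof is the telescoping argument of Rio \cite[Theorem~2.5]{Rio} and of
Dedecker and Doukhan \cite[Proposition~4]{DD}, with Taylor's formula replaced
by convexity. The generating product in Lemma~\ref{fin} is classical for
independent observations; see Dynkin and Mandelbaum~\cite{DM}.

Among related results, we mention the functional versions of
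Theorems~\ref{U} and~\ref{V} due to Borisov and Zhechev~\cite{BZ}. For
degenerate kernels of order two, limit theorems under other hypotheses were
obtained by Leucht~\cite{Le} and by Denker and Gordin~\cite{DG}.
\end{remark}

\section{Proof of Theorems~\ref{U} and~\ref{V}}

We use two classical results. The first consists of the covariance
inequalities of Ibragimov and Davydov, and the second is Ibragimov's central
limit theorem.

\begin{thmA}[{\cite[Theorem~17.2.3]{IL}, \cite[Corollary~A.2]{HH}}]
Let $1<s,q<\infty$ and $d\ge1$. If $\eta\in L_s$ is $\MM_1^k$-measurable and
$\xi\in L_q$ is centered and $\MM_{k+d}^\infty$-measurable, then
\[
|\E\eta\xi|\le
\begin{cases}
2\varphi^{1/s}(d)\,\|\eta\|_s\|\xi\|_q&\text{if }1/s+1/q=1,\\
8\alpha^{1-1/s-1/q}(d)\,\|\eta\|_s\|\xi\|_q&\text{if }1/s+1/q<1.
\end{cases}
\]
\end{thmA}

\begin{thmB}[{\cite[Theorems~18.5.2 and~18.5.3]{IL}}]
Let $\E h(X_1)=0$. Suppose that either $h(X_1)\in L_2$ and
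$\sum\varphi^{1/2}(d)<\infty$, or $h(X_1)\in L_q$ and
$\sum\alpha^{1-2/q}(d)<\infty$ for some $q>2$. Then the series
\[
\sigma^2(h)=\E h^2(X_1)+2\sum_{j\ge1}\E h(X_1)h(X_{j+1})
\]
converges absolutely, and $n^{-1/2}\sum_{j\le n}h(X_j)\dto
\mathcal N(0,\sigma^2(h))$.
\end{thmB}

The value $\sigma^2(h)=0$ is allowed, since $\sigma^2(h)$ is the limit of the
variances of the normalized sums. As $1-2/q\ge2/p-2/q$, Theorem~B applies
under (I) or (II) to every linear combination of $e_1,\dots,e_N$. On these
combinations, $\sigma^2$ is a nonnegative quadratic form with
matrix~\eqref{cov}. Hence the sequence $\{\tau_l\}$ exists, and the
Cram\'er--Wold device gives
\begin{equation}\label{clt}
\Big(n^{-1/2}\sum_{j\le n}e_l(X_j)\Big)_{l\in[N]}\dto(\tau_l)_{l\in[N]}
\qquad\text{for every }N.
\end{equation}

In the following two lemmas we assume only \eqref{basis} with (I) or (II).

\begin{lemma}\label{mom}
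There is a constant $K$ such that, for all $n,l\ge1$ and all
$J\subseteq[n]$,
\[
\Big\|\sum_{j\in J}e_l(X_j)\Big\|_p\le K\sqrt n .
\]
\end{lemma}

\begin{proof}
Put $\xi_j=\mathbf 1_J(j)e_l(X_j)$, $T_0=0$, $T_k=\xi_1+\dots+\xi_k$, and
$M=\max_{k\le n}\|T_k\|_p<\infty$. Let $g(x)=|x|^p$ and
$D_k=g'(T_k)-g'(T_{k-1})$. Since $g$ is convex and $g'(0)=0$,
\begin{equation}\label{convex}
|T_j|^p-|T_{j-1}|^p\le g'(T_j)\,\xi_j=\sum_{k=1}^jD_k\xi_j .
\end{equation}
Define $s$ by $1/s=(p-2)/p+1/q$. The mean value theorem and then H\"older's
inequality give
\[
|D_k|\le p^2\big(|T_k|^{p-2}+|T_{k-1}|^{p-2}\big)|\xi_k|,\qquad
\|D_k\|_s\le2p^2M^{p-2}b,
\]
with the convention $0^0=1$. In case~(I) we have $1/s=1-1/q\ge1/2$; set
$\theta(d)=2\varphi^{1/2}(d)$. In case~(II) we have $1-1/s-1/q=2/p-2/q$; set
$\theta(d)=8\alpha^{2/p-2/q}(d)$. With $\theta(0)=1$, the sum
$\Theta=\sum_{d\ge0}\theta(d)$ is finite in both cases. The variable $D_k$ is
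$\MM_1^k$-measurable, so Theorem~A (for $k=j$, H\"older's inequality) yields
\[
|\E D_k\xi_j|\le2p^2b^2M^{p-2}\,\theta(j-k),\qquad k\le j\le n.
\]
Take expectations in~\eqref{convex} and sum over $j$ up to the index at which
the maximum $M$ is attained. The result is $M^p\le2p^2b^2\Theta\,nM^{p-2}$,
which is the assertion with $K=pb\sqrt{2\Theta}$.
\end{proof}

\begin{lemma}\label{fin}
Put $Y_\ii=\prod_{l\ge1}H_{\nu_l(\ii)}(\tau_l)$. Then, for every $N$,
\[
\big(U_n(e_\ii)\big)_{\ii\in[N]^m}\dto(Y_\ii)_{\ii\in[N]^m}.
\]
\end{lemma}

\begin{proof}
For $z\in\mathbb R^N$, let
\[
G_n(z)=\prod_{j=1}^n\Big(1+n^{-1/2}\sum_{l=1}^Nz_le_l(X_j)\Big),\qquad
G(z)=\exp\sum_{l=1}^N\big(\tau_lz_l-z_l^2/2\big).
\]
Write $\partial_{l_1\dots l_k}$ for the mixed derivative in
$z_{l_1},\dots,z_{l_k}$ at $z=0$. Each factor of $G_n$ is affine, so it
survives at most one differentiation. The product rule therefore gives
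$\partial_\ii G_n=U_n(e_\ii)$, while \eqref{herm} gives
$\partial_\ii G=Y_\ii$.

Both functions equal $1$ at the origin. By the chain rule,
$\partial_\ii G_n$ is a fixed polynomial in the derivatives of $\log G_n$ at
$0$ of orders $1,\dots,m$, and $\partial_\ii G$ is the same polynomial in
those of $\log G$. It is thus enough to prove the joint convergence in
distribution of the variables
\[
\partial_{l_1\dots l_k}\log G_n
=\frac{(-1)^{k-1}(k-1)!}{n^{k/2}}\sum_{j=1}^ne_{l_1}(X_j)\cdots e_{l_k}(X_j),
\qquad 1\le k\le m,
\]
to the corresponding derivatives of $\log G$. The latter equal $\tau_{l_1}$
for $k=1$, $-\delta_{l_1,l_2}$ for $k=2$, and $0$ for $k\ge3$.

For $k=1$ this is~\eqref{clt}. For $2\le k\le m$, the summands are integrable
by \eqref{basis} and H\"older's inequality, and the sequence $\{X_j\}$ is
ergodic because it is mixing. The ergodic theorem, with orthonormality when
$k=2$, gives the required limits almost surely. Since these limits are
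constants, the convergence holds jointly with~\eqref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem\/~{\rm\ref{U}}]
Apply Proposition~\ref{colour} with $a_r(j)=n^{-1/2}e_{i_r}(X_j)$. For every
colouring, each of the $m$ factors has $L_m$-norm at most $K$ by
Lemma~\ref{mom}. Hence, by H\"older's inequality,
\[
\E|U_n(e_\ii)|\le C:=(mK)^m\qquad\text{for all $n$ and $\ii$}.
\]
Lemma~\ref{fin} and Fatou's lemma give $\E|Y_\ii|\le C$ as well. So the series
$Y=\sum_\ii f_\ii Y_\ii$ converges absolutely, almost surely and in mean.
By~\eqref{series} and (AC), we also have
$U_n(f)=\sum_\ii f_\ii U_n(e_\ii)$ almost surely.

Let $\psi$ be a bounded $1$-Lipschitz function. Truncating both series to
$\ii\in[N]^m$ and applying Lemma~\ref{fin} to the truncations, we obtain
\[
\limsup_{n\to\infty}\big|\E\psi(U_n(f))-\E\psi(Y)\big|
\le2C\sum_{\ii\notin[N]^m}|f_\ii| .
\]
By~\eqref{abs}, the right-hand side tends to zero as $N\to\infty$. Thus
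$U_n(f)\dto Y$.
\end{proof}

\begin{proof}[Proof of Theorem\/~{\rm\ref{V}}]
Let $\XX_0$ be the support of $F$; by separability, $F(\XX_0)=1$. The series
in~\eqref{series} now converges uniformly. Hence
$\Delta=f-\sum_\ii f_\ii e_\ii$ is measurable, continuous in each argument,
and zero $F^m$-almost everywhere.

Any such function vanishes on $\XX_0^m$. For $m=1$ this follows from the
definition of the support. For $m>1$, Fubini's theorem and the case $m=1$ show
that $\Delta(\cdot,t_2,\dots,t_m)$ vanishes on $\XX_0$ for almost all
$(t_2,\dots,t_m)$. So, for every $t_1\in\XX_0$, the function
$\Delta(t_1,\cdot)$ is zero almost everywhere, and induction on $m$ applies.

Consequently, almost surely,
\[
V_n(f)=\sum_\ii f_\ii V_n(e_\ii),\qquad
V_n(e_\ii)=\prod_{r=1}^m\Big(n^{-1/2}\sum_{j\le n}e_{i_r}(X_j)\Big).
\]
Lemma~\ref{mom} and H\"older's inequality give $\E|V_n(e_\ii)|\le K^m$.
By~\eqref{clt}, the variables $V_n(e_\ii)$, $\ii\in[N]^m$, converge jointly in
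distribution to the products $\tau_{i_1}\cdots\tau_{i_m}$. The preceding proof
now applies with these products in place of $Y_\ii$ and with $C=K^m$.
\end{proof}

\end{document}
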